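# Worst-Case Absolute Deviation under Kullback–Leibler Ambiguity in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the worst-case mean–absolute deviation risk of a portfolio when the probabilities of $T$ return scenarios range over a Kullback–Leibler ball. The risk is not concave in the probabilities, and Calafiore's method for this problem uses a grid whose size grows as a power of $1/\epsilon$, where $\epsilon$ is the accuracy. We give a deterministic algorithm that finds a feasible, globally $\epsilon$-optimal distribution in $T\,(B+\log(1/\epsilon))^{O(1)}$ bit operations, for $B$-bit data with a common denominator. The bound holds for every fixed convex piecewise polynomial deviation from the mean and every power divergence of fixed rational order at most one. A bound polynomial in $T$, $B$, and $\log(1/\epsilon)$ holds for every fixed rational order and for a wider class of risk measures built from a fixed number of nested expectations. When the risk is convex in the portfolio, as the absolute deviation is, robust portfolios over a rational polytope are computed with the same type of dependence on $T$ and $\epsilon$.

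**Key words.** robust portfolio selection, distributional ambiguity, absolute deviation, global optimization, bit complexity

**AMS subject classifications.** 91G10, 90C17, 90C26, 90C60

## 1. Introduction

Mean-risk portfolio selection trades the expected return of an investment against a measure of its dispersion. Two standard measures are the variance of Markowitz [15] and the absolute deviation of Konno and Yamazaki [12]. Both require a return distribution, which in practice is only estimated. Calafiore [3] therefore proposed to minimize the largest risk over all discrete distributions within a given Kullback–Leibler (KL) divergence of a nominal one.

In this model the two measures behave differently. The variance is concave in the distribution, and its worst case is computed in [3] by an interior-point method. The absolute deviation is not concave. It is treated in [3, section 5] by fixing the mean return at each point of a grid and solving one convex program per point. The grid size must grow as a power of $1/\epsilon$, so the cost is exponential in the number of correct digits (see section 6).

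Later work has greatly enlarged the concave side of the theory. Convex duality gives tractable counterparts for general divergences [2] and for many risk measures [19]; see the survey [13]. Recent contributions include reformulations for the variance [10], a Frank–Wolfe method for concave risk measures [20], and a variational treatment of spectral measures over KL balls with a prescribed mean [7]. A semi-absolute deviation model with Wasserstein ambiguity is studied in [23]. For nonconvex objectives of low rank over polytopes, the general schemes of [16, 22] are polynomial in $1/\epsilon$, and exact quadratic programming is NP-hard already with one negative eigenvalue [17]. We know of no earlier algorithm for the absolute deviation problem of [3] whose cost is polynomial in $T$ and $\log(1/\epsilon)$.

The goal of this paper is to give such an algorithm. Let $L$ be the bit length of the data plus $\log_2(1/\epsilon)$. With the risk measure and the divergence fixed, and with the definitions of section 2, we prove the following.

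1. The worst case of a *composite* risk measure over a power divergence ball of rational order is computable in $(TL)^{O(1)}$ bit operations (Theorem 3.5).
2. For a *convex deviation* measure and order at most one, the cost is $T\,L^{O(1)}$ (Theorem 4.2). This covers the absolute deviation, the semivariance, and the semideviations of integer order, under KL, reverse KL, or Hellinger ambiguity.
3. If the risk is convex in the portfolio, these bounds extend to the portfolio problem, up to a factor polynomial in $L$, the number of assets, and the size of the portfolio constraints (Theorem 5.1).

The optimization is global, even though the absolute deviation can have $T-4$ local maximizers on a KL ball (Proposition 6.1). The exponents in our bounds depend on the measure and the divergence and are not optimized. We make no claim about numerical performance.

Several ingredients are borrowed. Fixing the mean is the idea of [3]. The parametric form of divergence minimizers is classical [5], and bounding their multipliers through an interior point is familiar from [21]. Replacing a transcendental family by piecewise polynomials, so that real algebraic algorithms apply, has been used in density estimation [14]. Summarizing dyadic groups of points by their moments is the device of the fast multipole method [8]. Our contribution is to reduce the worst-case problem to polynomial systems in a fixed number of variables and to show, by a concavity argument, that for convex deviations each system has size only $L^{O(1)}$.

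Section 2 defines the model. Section 3 gives the polynomial-time algorithm, and section 4 its nearly linear version. Section 5 optimizes the portfolio, section 6 contains examples, and section 7 concludes. The longer proofs are in the appendices.

**1.1. Notation.** We write $z_+=\max(z,0)$ and $\|\cdot\|$ for the maximum norm. A function is *piecewise polynomial* if it is continuous and there is a finite family of rational polynomials such that, on each set where the signs of the family are prescribed, the function equals a rational polynomial. Costs are bit operations on a random access machine.

## 2. Preliminaries

Let $r(1),\dots,r(T)\in\mathbb R^n$ be return scenarios, with probabilities $\pi$ in the simplex $\Pi$. A portfolio $x$ has return $w_k\doteq r(k)^\top x$ in scenario $k$. Until section 5 the portfolio is fixed and is omitted from the notation.

We use nested expectations in the spirit of [6]. Fix $s\ge1$ and a piecewise polynomial map $f=(f_1,\dots,f_s)$ of $(w,y)\in\mathbb R\times\mathbb R^s$, where $f_1(w,y)=w$ and $f_i$ depends only on $w,y_1,\dots,y_{i-1}$. The triangular system

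$$y=\sum_{k=1}^T\pi_k f(w_k,y) \tag{2.1}$$

has a unique solution $y(\pi)$, whose first entry is the mean $\mu(\pi)$. Fix also a function $G:\mathbb R^s\to\mathbb R$ whose graph is described by a Boolean combination of rational polynomial inequalities. We assume that, for some constant $C\ge1$,

$$|G(y)-G(y')|\le(2R)^C\|y-y'\|^{1/C}\quad\text{whenever } R\ge1,\ \ \|y\|,\|y'\|\le R. \tag{2.2}$$

For $\gamma\ge0$, the associated **composite risk measure** is

$$\Upsilon(\pi)\doteq\Phi(y(\pi)),\qquad \Phi(y)\doteq G(y)-\gamma y_1 .$$

We call it a **convex deviation measure** if $s=2$, $G$ is nondecreasing in $y_2$, and $f_2(w,y)=\ell(w-y_1)$, where $\ell$ is convex and piecewise polynomial with rational breakpoints.

With $G(y)=y_2$, the choices $\ell(z)=|z|$ and $\ell(z)=z^2$ give the two objectives of [3], and $\ell(z)=(-z)_+^2$ gives the semivariance. The semideviation of integer order $p\ge1$ corresponds to $\ell(z)=(-z)_+^p$ and $G(y)=(y_2)_+^{1/p}$. All of these are convex deviation measures, and all are convex in $x$. Any fixed rational polynomial in the central moments of the return gives a composite measure.

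**2.1. Distribution ambiguity and the computational model.** Fix a rational number $\alpha$. The power divergence [4] of order $\alpha$ from a nominal distribution $\eta>0$ is

$$D(\pi)\doteq\sum_{k=1}^T\eta_k\,h(\pi_k/\eta_k),\qquad 
h(t)\doteq\begin{cases}t\log t-t+1,&\alpha=1,\\ t-1-\log t,&\alpha=0,\\[2pt] \dfrac{t^\alpha-1-\alpha(t-1)}{\alpha(\alpha-1)},&\text{otherwise.}\end{cases}$$

The value $h(0)\in(0,\infty]$ is defined as a limit. The function $h$ is convex, and $h(1)=0$. The orders $1$, $0$, $1/2$, and $2$ give, up to constant factors, the KL, reverse KL, squared Hellinger, and Pearson divergences. For $d>0$, define the compact convex ambiguity set and the worst-case risk

$$\mathcal K\doteq\{\pi\in\Pi: D(\pi)\le d\},\qquad \Upsilon_{\rm wc}\doteq\max_{\pi\in\mathcal K}\Upsilon(\pi).$$

The data $w_k,\eta_k,d,\gamma$ are fractions with a common denominator. This denominator and all the numerators are at most $2^B$ in absolute value, with $B\ge1$. In particular,

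$$\eta_k\ge2^{-B},\qquad 2^{-B}\le d\le2^B,\qquad T\le2^B .$$

The accuracy $\epsilon\in(0,1)$ is a power of two, and $L\doteq B+\log_2(1/\epsilon)$. All implied constants depend only on $f$, $G$, and $\alpha$.

An **$\epsilon$-solution** consists of a rational $\pi\in\mathcal K$ and a rational $v$ such that

$$v\le\Upsilon(\pi)\le\Upsilon_{\rm wc}\le v+\epsilon .$$

## 3. Computing the worst-case composite risk

We first show that it suffices to search a family of distributions with $2s+1$ parameters. We then describe this family, up to a small error, by polynomial inequalities. The admissible error is set by the following observation.

**Proposition 3.1.** *One can compute powers of two $R,F=2^{O(B)}$ and $\delta=2^{-O(L)}$, with $R,F\ge1\ge\delta$, having the following properties. For all $\pi\in\Pi$ and $\|y\|\le R$, we have $\|y(\pi)\|\le R$, $\|f(w_k,y)\|\le F$, and*

$$\Big\|\sum_k\pi_kf(w_k,y)-y\Big\|\le\delta\quad\Longrightarrow\quad|\Phi(y)-\Upsilon(\pi)|\le\epsilon/8. \tag{3.1}$$

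*Proof.* On any segment, $f_i$ is continuous and has finitely many polynomial pieces. On a box of radius $2^{O(B)}$ it is therefore bounded by $2^{O(B)}$ and has a Lipschitz constant $\Lambda=2^{O(B)}$. Induction on $i$ in (2.1) gives $R$, and then $F$.

Under the hypothesis of (3.1), the errors $e_i=|y_i-y_i(\pi)|$ satisfy $e_1\le\delta$ and $e_i\le\delta+\Lambda\max_{i'<i}e_{i'}$. Hence $\|y-y(\pi)\|\le(1+\Lambda)^s\delta$. The conclusion follows from (2.2) and $\gamma\le2^B$. ∎

Let $\tau\doteq\delta/(4F)$. Let $H\ge1$ be a power of two, of size $2^{O(L)}$, that bounds $|h'|$ on $[\tau,2^{B+1}]$. Put $\xi\doteq\tau/(2^{2B+6}H)$, so that $\xi=2^{-O(L)}$ and

$$2^{B+6}H\xi\le\tau\min(1,d). \tag{3.2}$$

**3.1. A parametric family of distributions.** Define

$$\psi(u)\doteq\begin{cases}e^{B+1-u},&\alpha=1,\\ u^{1/(\alpha-1)}\quad(u>0),&\alpha<1,\\ (u_+)^{1/(\alpha-1)},&\alpha>1.\end{cases}$$

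For $y\in\mathbb R^s$ and $\nu=(\nu_0,\dots,\nu_s)$, put

$$u(w)\doteq\nu_0+\sum_{i=1}^s\nu_if_i(w,y),\qquad u_k\doteq u(w_k).$$

**Proposition 3.2.** *One can compute a positive integer $c=O(L)$ with the following property. There exist $\bar\pi\in\mathcal K$ and $\nu$ such that $\Upsilon(\bar\pi)\ge\Upsilon_{\rm wc}-\epsilon/8$ and, for $y=y(\bar\pi)$ and all $k$, we have $\bar\pi_k=\eta_k\psi(u_k)$ and*

$$2^{-c}\le u_k\le2^c\ \ \text{ if }\alpha\le1,\qquad u_k\le2^c\ \ \text{ if }\alpha>1. \tag{3.3}$$

*For a convex deviation measure and $\alpha\le1$, one may also require $\nu_2\le0$.*

The proof is in Appendix A.

**3.2. Polynomial certificates.** We cover the range (3.3) by the overlapping intervals

$$I_j\doteq[2^{j-1},2^{j+2}],\qquad j=-c,\dots,c.$$

The overlap will be needed in section 4.

**Proposition 3.3.** *For each $|j|\le c$ one can compute, in $L^{O(1)}$ operations, rational polynomials $P_j,Q_j$ of degree $O(L)$ such that*

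$$|P_j(u)-\psi(u)|\le\xi,\qquad|Q_j(u)-h(\psi(u))|\le\xi\qquad\text{for all } u\in I_j. \tag{3.4}$$

The proof is in Appendix B.

If $\alpha>1$, we add a label $*$, with $I_*\doteq(-\infty,2^{-c}]$, $P_*\doteq0$, and $Q_*\doteq h(0)=1/\alpha$. In this case $|h'|\le1/(\alpha-1)$ on $[0,1]$. Hence (3.4) also holds for the label $*$, provided that $c=O(L)$ was chosen large enough, as we assume.

A **certificate** is a pair $(y,\nu)$ with $\|y\|\le R$, together with labels $j(k)$ such that $u_k\in I_{j(k)}$ for all $k$ and

$$\begin{aligned}
\Big|\sum_k\eta_kP_{j(k)}(u_k)-1\Big|&\le\xi,\\
\Big\|\sum_k\eta_kP_{j(k)}(u_k)f(w_k,y)-y\Big\|&\le F\xi,\\
\sum_k\eta_kQ_{j(k)}(u_k)&\le d+\xi .
\end{aligned} \tag{3.5}$$

By (2.1) and (3.4), the pair in Proposition 3.2 is a certificate for *every* choice of labels with $u_k\in I_{j(k)}$. Conversely, each certificate can be rounded to an exactly feasible distribution.

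**Proposition 3.4.** *Given a certificate, let $\tilde t_k$ be the positive part of an integer multiple of $\xi$ lying within $\xi$ of $P_{j(k)}(u_k)$. Put $S\doteq\sum_k\eta_k\tilde t_k$. Then $S>0$, and*

$$\pi_k\doteq\eta_k\big((1-\tau)\tilde t_k/S+\tau\big) \tag{3.6}$$

*defines a distribution $\pi\in\mathcal K$ with $|\Upsilon(\pi)-\Phi(y)|\le\epsilon/8$.*

The proof is in Appendix C.

**3.3. A bisection algorithm.** A *level test* is a procedure that, given a rational $v$, either returns a certificate with $\Phi(y)\ge v$ or fails. It is required not to fail when $v\le\Upsilon_{\rm wc}-\epsilon/8$.

**Algorithm 1 (bisection on the risk level).** Given an integer $V=2^{O(B)}$ that bounds $|\Upsilon|$ on $\Pi$, set $v_-=-V-1$ and $v_+=V+1$.

1. Run the level test at $v_-$ and store its certificate.
2. While $v_+-v_->\epsilon/2$, run the test at the midpoint. If it succeeds, move $v_-$ to the midpoint and store the certificate. Otherwise move $v_+$ to the midpoint.
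3. Return the distribution (3.6) of the last stored certificate and $v=v_--\epsilon/8$.

The algorithm makes $O(L)$ tests, at levels having $O(L)$ bits. It maintains $\Upsilon_{\rm wc}<v_++\epsilon/8$, and Proposition 3.4 gives $\pi\in\mathcal K$ and $\Upsilon(\pi)\ge v$. Its output is therefore an $\epsilon$-solution.

To implement the test we use a standard result; see [1, Chapters 10, 11, and 13].

**Fact A.** *Fix $m$. Given a list of rational polynomials in $m$ variables, one can compute all the sign vectors that the list takes on $\mathbb R^m$, and a real algebraic point realizing each. The cost is polynomial in the number of polynomials, their degrees, and their coefficient bit lengths. The value of a further rational polynomial at such a point can be approximated within $2^{-b}$ at a cost polynomial in these quantities, its own degree and bit length, and $b$.*

**Theorem 3.5.** *For every fixed composite risk measure and every fixed rational $\alpha$, an $\epsilon$-solution can be computed deterministically in $(TL)^{O(1)}$ bit operations.*

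*Proof.* We construct a level test. The pieces of the functions $f_i(w_k,\cdot)$ are determined by the signs of $O(T)$ polynomials in $y$. List their sign vectors by Fact A.

For each such vector, every $u_k$ is a known polynomial in $(y,\nu)$. List the sign vectors of the $O(TL)$ polynomials $u_k-2^j$, $|j|\le c$, and discard those that violate (3.3). Each remaining vector determines valid labels: $j(k)=\lfloor\log_2u_k\rfloor$ if $u_k\ge2^{-c}$, and $j(k)=*$ otherwise.

This gives $(TL)^{O(1)}$ cases. In each case, consider the system formed by the two sets of sign conditions, the bound $\|y\|\le R$, the inequalities (3.5), and

$$(y,g)\in\operatorname{graph}G,\qquad g-\gamma y_1\ge v. \tag{3.7}$$

It has $2s+2$ variables $(y,\nu,g)$, degree $O(L)$, and size $(TL)^{O(1)}$. Fact A decides whether it is solvable and, if so, finds a solution.

Every solution is a certificate with $\Phi(y)\ge v$. If $v\le\Upsilon_{\rm wc}-\epsilon/8$, the pair in Proposition 3.2 solves one of the systems. We thus have a level test. The numbers $\tilde t_k$ are also obtained from Fact A, and Algorithm 1 completes the proof. ∎

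## 4. The worst-case absolute deviation and other convex deviations

In this section $\Upsilon$ is a convex deviation measure and $\alpha\le1$. Sort the scenarios so that $w_1\le\dots\le w_T$. We may assume $w_1<w_T$, since otherwise the risk does not depend on $\pi$ and the problem reduces to a single scenario.

By Proposition 3.2 we may impose $\nu_2\le0$, and then

$$u(w)=\nu_0+\nu_1w+\nu_2\,\ell(w-y_1)$$

is concave in $w$. This allows many scenarios to share one label, according to a grouping that does not depend on $(y,\nu)$.

**4.1. Grouping the scenarios.** Let $\bar w=(w_1+w_T)/2$. The scenarios with return $w_1$ form one group, and those with return $w_T$ form another. The other groups are the nonempty sets

$$\{k:\ w_k\le\bar w,\ \ 2^i\le w_k-w_1<2^{i+1}\},\qquad\{k:\ w_k>\bar w,\ \ 2^i\le w_T-w_k<2^{i+1}\}.$$

Distinct returns differ by at least $2^{-B}$, and $\bar w-w_1\le2^B$, so only $|i|\le B$ occurs. There are thus at most $4B+4$ groups, each consisting of consecutive indices.

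**Proposition 4.1.** *If $u$ is concave on $[w_1,w_T]$ and positive at both endpoints, then $u(w_{k'})\ge u(w_k)/2>0$ whenever $k$ and $k'$ belong to the same group.*

*Proof.* By concavity, $u$ is positive on the whole interval. If $w_{k'}=w_k$ there is nothing more to prove. By symmetry it remains to consider a group in $(w_1,\bar w]$. If $w_{k'}<w_k$, concavity and $u(w_1)>0$ give

$$u(w_{k'})\ge\frac{w_{k'}-w_1}{w_k-w_1}\,u(w_k)\ge\tfrac12u(w_k).$$

If $w_{k'}>w_k$, concavity, $u(w_T)>0$, and $w_{k'}\le\bar w$ give

$$u(w_{k'})\ge\frac{w_T-w_{k'}}{w_T-w_k}\,u(w_k)\ge\tfrac12u(w_k).\qquad∎$$

**4.2. A nearly linear algorithm.** We can now prove the main result.

**Theorem 4.2.** *For every fixed convex deviation measure and every fixed rational $\alpha\le1$, an $\epsilon$-solution can be computed deterministically in $T\,L^{O(1)}$ bit operations. In particular, this holds for*

$$\max\Big\{\sum_k\pi_k|w_k-\mu(\pi)|-\gamma\mu(\pi)\ :\ \pi\in\Pi,\ \ \sum_k\pi_k\log\frac{\pi_k}{\eta_k}\le d\Big\}.$$

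*Proof.* We construct a level test that splits into $O(T)$ subproblems, each of cost $L^{O(1)}$.

*Preprocessing.* Sort and group the scenarios. Tabulate the partial sums

$$\sum_{k\le k_0}\eta_kw_k^{\,i},\qquad 0\le k_0\le T,\quad0\le i\le q, \tag{4.1}$$

where $q=O(L)$ bounds the degree in $w_k$ of every summand that can occur in (3.5). Because the data have a common denominator, each entry has $O(L^2)$ bits.

The points $w_k-\beta$, with $\beta$ a breakpoint of $\ell$, divide $[w_1,w_T]$ into $O(T)$ closed intervals $J$ of positive length. List these intervals. Since $\log_2T\le B$, the whole preprocessing costs $T\,L^{O(1)}$.

*Blocks.* Fix $J$. For each $k$, a single polynomial piece of $\ell$ gives $\ell(w_k-y_1)$ for all $y_1\in J$. As $k$ increases, this piece changes $O(1)$ times, and the changes are located by binary search. Splitting the groups at these places gives $O(B)$ *blocks* of consecutive indices. Choose a representative $k_A$ in each block $A$, and impose

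$$y_1\in J,\qquad\|y\|\le R,\qquad\nu_2\le0,\qquad2^{-c}\le u_{k_A}\le2^c\ \text{ for all }A. \tag{4.2}$$

*Labels.* Both $w_1$ and $w_T$ occur as returns of representatives. Under (4.2), the function $u$ is therefore concave and positive at both endpoints. Put $j_A=\lfloor\log_2u_{k_A}\rfloor$. Proposition 4.1 gives

$$2^{j_A-1}\le u_k\le2^{j_A+2}\qquad\text{for all }k\in A,$$

so $j_A$ is a valid label for the whole block. The labels are determined by the signs of the $O(BL)$ polynomials $u_{k_A}-2^j$, $|j|\le c$, in the five variables $(y,\nu)$. List their sign vectors by Fact A, at cost $L^{O(1)}$, and keep those that respect the last condition in (4.2).

*Assembling the system.* Fix one such sign vector. Within a block, each summand of (3.5) is $\eta_k$ times a polynomial in $(w_k,y,\nu)$ that does not depend on $k$. This polynomial has degree $O(L)$ and can be expanded in $L^{O(1)}$ operations. To sum over the block, replace each power $w_k^i$ by $\sum_{k\in A}\eta_kw_k^i$, which is a difference of two entries of (4.1).

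The polynomials in (3.5) are thus obtained exactly in $L^{O(1)}$ operations, without visiting the individual scenarios. Together with the sign conditions, (4.2), and (3.7), they form a system in six variables of size $L^{O(1)}$. Fact A solves it in $L^{O(1)}$ operations.

*Correctness and cost.* Every solution is a certificate with $\Phi(y)\ge v$, because its labels are valid for all $k$. If $v\le\Upsilon_{\rm wc}-\epsilon/8$, take the pair in Proposition 3.2 with $\nu_2\le0$. Its mean $y_1$ lies in some $J$, and it satisfies (4.2). It satisfies (3.5) for all valid labels, and hence for the block labels.

Running through all $J$ therefore gives a level test of cost $T\,L^{O(1)}$. Algorithm 1 calls it $O(L)$ times. The final certificate solves a system of size $L^{O(1)}$, so each $\tilde t_k$ costs $L^{O(1)}$ by Fact A. These numbers are multiples of $\xi$ with $O(L)$ bits, so (3.6) also costs $T\,L^{O(1)}$. ∎

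## 5. Minimizing the worst-case risk

We now restore the dependence on $x$. Let $\mathcal X\subset\mathbb R^n$ be a nonempty polytope given by rational inequalities of total encoding length $\langle\mathcal X\rangle$. The entries of the $r(k)$ replace the $w_k$ in the data model of section 2.1. Put $M\doteq n+\langle\mathcal X\rangle+L$.

We use the following form of the ellipsoid method [9, Theorem 4.3.13]. In this section, balls and distances are Euclidean.

**Fact B.** *Let $Z$ be a convex body with a membership oracle, which contains the ball of radius $r_0$ and is contained in the ball of radius $r_1$ about the origin. Let $W$ be a finite convex function on the whole space, with an oracle that evaluates it at rational points to any requested accuracy. Given $r_0$, $r_1$, and a rational $\epsilon'>0$, one can find in oracle-polynomial time a rational $z'$ within distance $\epsilon'$ of $Z$ such that $W(z')\le W(z)+\epsilon'$ for every $z$ whose $\epsilon'$-ball lies in $Z$.*

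**Theorem 5.1.** *Fix a rational $\alpha$ and a composite measure such that $\Upsilon(\cdot,\pi)$ is convex on $\mathbb R^n$ for every $\pi$. A rational $\hat x\in\mathcal X$ with*

$$\Upsilon_{\rm wc}(\hat x)\le\min_{x\in\mathcal X}\Upsilon_{\rm wc}(x)+\epsilon$$

*can be computed deterministically in $(TM)^{O(1)}$ bit operations. If in addition the measure is a convex deviation measure and $\alpha\le1$, then $T\,M^{O(1)}$ bit operations suffice.*

*Proof.* The case of a single point is trivial. Otherwise, linear programming gives the affine hull of $\mathcal X$ and a relative interior point. We can thus write $\mathcal X=\{x_0+Ez:z\in Z\}$, where $Z$ is a polytope as in Fact B, and $x_0,E,Z,r_0,r_1$ have encoding length $M^{O(1)}$.

The function $W(z)\doteq\Upsilon_{\rm wc}(x_0+Ez)$ is a maximum of convex functions, and hence convex. It is bounded in absolute value by $2^{M^{O(1)}}$ on the ball of radius $r_1+2$. It therefore has a Lipschitz constant $\Lambda=2^{M^{O(1)}}$ on the ball of radius $r_1+1$.

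Apply Fact B with $\epsilon'\le\min(1,r_0)$, and put $\theta=\epsilon'/r_0$ and $\hat z=z'/(1+\theta)$. Write $z'=z''+\theta e$ with $z''\in Z$ and $\|e\|_2\le r_0$. Then $\hat z$ is a convex combination of $z''$ and $e$, so $\hat z\in Z$. If $z^*$ minimizes $W$ on $Z$, the $\epsilon'$-ball about $(1-\theta)z^*$ lies in $Z$. Consequently,

$$W(\hat z)\le W(z^*)+\epsilon'+2\Lambda\theta(r_1+1).$$

A choice $\epsilon'=2^{-M^{O(1)}}$ makes the error at most $\epsilon$, and we return $\hat x=x_0+E\hat z$.

There are $M^{O(1)}$ oracle calls, with points and accuracies of encoding length $M^{O(1)}$. In each call, the returns $w_k$ are formed in $T\,M^{O(1)}$ operations and have $M^{O(1)}$ bits over a common denominator. Theorems 3.5 and 4.2 now give the two bounds. ∎

## 6. Examples

The following examples all use the KL divergence. The first two concern the absolute deviation. For this measure, $\varphi(m)$ denotes the largest risk over the distributions in $\mathcal K$ with mean $m$, which is the function sampled in [3].

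*Error of a grid.* Take $w=(0,1)$, $\eta=(1/2,1/2)$, and $d=1$, so that $\mathcal K=\Pi$. Then $\varphi(m)=2m(1-m)-\gamma m$ on $[0,1]$. As $\gamma$ ranges over $[0,2]$, the maximizer $(2-\gamma)/4$ ranges over $[0,1/2]$. For any given grid of $N$ points, some $\gamma$ places the maximizer at distance at least $1/(4(N+1))$ from the grid. The error is then at least $1/(8(N+1)^2)$. Thus, already for $T=2$, the grid method is not polynomial in $\log(1/\epsilon)$.

*Local maxima.* The grid cannot simply be replaced by a search that assumes $\varphi$ to be unimodal.

**Proposition 6.1.** *For every even $T\ge6$ there are real data $w,\eta,d$ such that the absolute deviation, with $\gamma=0$, has at least $T-4$ local maximizers on the KL ball. Their means lie in distinct connected components of $\{m:\varphi(m)>\varphi(0)\}$.*

The construction is in Appendix D.

*Limits of the nearly linear bound.* Fix $p\ge3$, and let $y_1,\dots,y_p$ be the first $p$ moments of the return. Let $\chi_y$ be the monic polynomial of degree $p$ whose complex roots $z_1,\dots,z_p$ satisfy $\sum_l z_l^i=p\,y_i$ for $1\le i\le p$. By Newton's identities, its coefficients are rational polynomials in $y_1,\dots,y_p$. Define a composite measure by

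$$f_{p+1}(w,y)=\chi_y(w)^2,\qquad G(y)=-y_1^2-y_{p+1},\qquad\gamma=0.$$

Take integer returns, uniform $\eta$, and $d=T$, so that $\mathcal K=\Pi$.

We claim that $\Upsilon_{\rm wc}=0$ exactly when some $p$ of the returns, with repetition allowed, sum to zero. The uniform law on such a list has risk zero. Conversely, a law of risk zero has mean zero and is supported on the roots of $\chi_y$. Its moments of orders $0,\dots,p$ equal those of the uniform law on the list $z_1,\dots,z_p$. The Vandermonde matrix of the distinct roots is invertible, so the two laws coincide. Every root is therefore a return, and the roots sum to zero.

If no such list exists, then $\Upsilon_{\rm wc}\le-2^{-O(B)}$. Indeed, the risk depends only on the first $2p$ moments, so by Carathéodory's theorem it is maximized on a face of $\Pi$ with at most $2p+1$ vertices. On this face, a fixed multiple of $-\Upsilon$ is a positive polynomial of bounded degree with $O(B)$-bit integer coefficients. On a standard simplex of bounded dimension, such a polynomial is at least $2^{-O(B)}$ by [11].

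An $\epsilon$-solution with $L=O(B)$ thus decides the $p$-SUM problem. In particular, extending Theorem 4.2 to all composite measures would refute the conjecture that integer 3SUM requires essentially quadratic time; see [18].

## 7. Conclusions

The worst-case absolute deviation over a KL ball, and the corresponding robust portfolio, can be computed at a cost that is nearly linear in the number of scenarios and polynomial in the number of requested digits. The polynomial bound comes from the small number of parameters of a divergence minimizer and from the analyticity of $\psi$. The nearly linear bound comes from the concavity of $u$.

Two questions remain open. For orders $\alpha>1$ we have proved only the polynomial bound, because the support of the worst-case distribution then varies with the parameters. It would also be useful to replace the general algebraic subroutine by a numerical method with a small explicit exponent.

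## Appendix A. Proof of Proposition 3.2

Let $\pi^*$ maximize $\Upsilon$ on $\mathcal K$. Put $\pi^\circ=(1-\tau)\pi^*+\tau\eta$ and $y^\circ=y(\pi^\circ)$. Then $\pi^\circ\in\mathcal K$ and $\pi^\circ_k\ge\tau2^{-B}$. Since $\|\pi^\circ-\pi^*\|_1\le2\tau$, we may apply (3.1) to $\pi^\circ$ and $y(\pi^*)$, which gives $\Upsilon(\pi^\circ)\ge\Upsilon_{\rm wc}-\epsilon/8$.

Consider the polytope

$$\mathcal M=\Big\{\pi\in\Pi:\ \sum_k\pi_kf_i(w_k,y^\circ)=y_i^\circ,\ \ i=1,\dots,s\Big\}.$$

For a convex deviation measure with $\alpha\le1$, replace "$=$" by "$\ge$" in the constraint $i=2$. We call this the relaxed case. Let $\bar\pi$ minimize $D$ on $\mathcal M$. Since $\pi^\circ\in\mathcal M$, we have $\bar\pi\in\mathcal K$.

In the unrelaxed case, $y(\bar\pi)=y^\circ$ by uniqueness in (2.1). In the relaxed case, $y_1(\bar\pi)=y_1^\circ$ and $y_2(\bar\pi)\ge y_2^\circ$, while $f$ does not depend on $y_2$ and $G$ is nondecreasing in it. In both cases,

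$$f(\cdot,y(\bar\pi))=f(\cdot,y^\circ),\qquad\Upsilon(\bar\pi)\ge\Upsilon(\pi^\circ).$$

Put $t_k=\bar\pi_k/\eta_k\le2^B$. If $\alpha\le1$, all the $t_k$ are positive. For $\alpha\le0$ this follows from $h(0)=\infty$. For $0<\alpha\le1$, a zero entry would give $D$ the derivative $-\infty$ at $\bar\pi$ in the direction of $\pi^\circ$. If $\alpha>1$, then $h$ is continuously differentiable on $[0,\infty)$.

In every case, therefore, $\bar\pi$ minimizes the linear function $\sum_kh'(t_k)\pi_k$ on $\mathcal M$. Linear programming duality gives $\kappa_0,\dots,\kappa_s$ such that

$$h'(t_k)\ge\lambda_k\doteq\kappa_0+\sum_i\kappa_if_i(w_k,y^\circ),\qquad\text{with equality if }t_k>0.$$

In the relaxed case, $\kappa_2\ge0$.

We have $h'(t)=\log t$ for $\alpha=1$, and $h'(t)=(t^{\alpha-1}-1)/(\alpha-1)$ otherwise. Define $\nu$ from $\kappa$ by the affine substitution

$$u_k=B+1-\lambda_k\quad(\alpha=1),\qquad u_k=1+(\alpha-1)\lambda_k\quad(\alpha\ne1).$$

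Then $t_k=\psi(u_k)$ for all $k$, and $\nu_2\le0$ in the relaxed case.

It remains to prove (3.3). If $\alpha>1$, then $u_k\le t_k^{\alpha-1}\le2^{(\alpha-1)B}$. If $\alpha\le1$, the bound $t_k\le2^B$ gives $u_k\ge2^{-(1-\alpha)B}$. In this case $u_k$ is a decreasing affine function of $h'(t_k)$, so $\bar\pi$ maximizes $\sum_k\pi_ku_k$ on $\mathcal M$. Hence

$$\tau2^{-B}\max_ku_k\le\sum_k\pi_k^\circ u_k\le\sum_k\bar\pi_ku_k=\begin{cases}B+1-D(\bar\pi),&\alpha=1,\\1+\alpha(\alpha-1)D(\bar\pi),&\alpha<1.\end{cases}$$

Since $0\le D(\bar\pi)\le2^B$, this is an explicit bound $u_k\le2^{O(L)}$. ∎

## Appendix B. Proof of Proposition 3.3

For $\alpha=1$ we have $h(\psi(u))=(B-u)e^{B+1-u}+1$. For $\alpha\ne1$ and $u>0$, both $\psi$ and $h\circ\psi$ are rational linear combinations of $1$, $u^{1/(\alpha-1)}$, $u^{\alpha/(\alpha-1)}$, and $\log u$. All these functions extend holomorphically to $\operatorname{Re}u>0$.

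Substitute $u=\bar u+2^{j+1}z$, where $\bar u=9\cdot2^{j-2}$. The interval $I_j$ corresponds to $-7/8\le z\le7/8$. On the disc $|z|\le1$ we have $\operatorname{Re}u\ge2^{j-2}$ and $|u|\le2^{j+3}$. Since $|j|=O(L)$, both functions are bounded on this disc by some $K=2^{O(L)}$.

By Cauchy's estimate, their Taylor coefficients in $z$ are at most $K$ in modulus. Truncation at degree $q'$ therefore causes an error of at most $8K(7/8)^{q'+1}$ on $I_j$. This is at most $\xi/2$ for some $q'=O(L)$. Approximating each retained coefficient within $\xi/(2q'+2)$ gives (3.4).

Each coefficient is a combination, with explicit rational weights of $O(L^2)$ bits, of a bounded number of values among $1$, $e^{B+1-\bar u}$, $\log\bar u$, and fixed rational powers of $\bar u$. It suffices to compute these values to absolute accuracy $2^{-O(L^2)}$, which takes $L^{O(1)}$ operations. When $\bar u$ exceeds a suitable constant multiple of $L^2$, the exponential is below this accuracy and is replaced by zero. ∎

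## Appendix C. Proof of Proposition 3.4

Put $t_k=\psi(u_k)\ge0$. By (3.4) and (3.5),

$$\Big|\sum_k\eta_kt_k-1\Big|\le2\xi,\qquad\Big\|\sum_k\eta_kt_kf(w_k,y)-y\Big\|\le2F\xi,\qquad\sum_k\eta_kh(t_k)\le d+2\xi .$$

In particular, $t_k\le2^{B+1}$. Also $|\tilde t_k-t_k|\le2\xi$, so $|S-1|\le4\xi\le1/2$. Thus (3.6) defines a probability vector, and

$$|\tilde t_k/S-t_k|\le2\big(2\xi+2^{B+1}\cdot4\xi\big)\le2^{B+5}\xi .$$

The numbers $\pi_k/\eta_k$ and $(1-\tau)t_k+\tau$ both lie in $[\tau,2^{B+1}]$, and they differ by at most $2^{B+5}\xi$. Convexity of $h$, the equality $h(1)=0$, and (3.2) give

$$D(\pi)\le(1-\tau)(d+2\xi)+2^{B+5}H\xi\le d-\tau d+2^{B+6}H\xi\le d .$$

Hence $\pi\in\mathcal K$. Moreover,

$$\sum_k|\pi_k-\eta_kt_k|\le2^{B+5}\xi+\tau\sum_k\eta_k|1-t_k|\le2^{B+5}\xi+3\tau .$$

Using (3.2) once more,

$$\Big\|\sum_k\pi_kf(w_k,y)-y\Big\|\le F\big(2\xi+2^{B+5}\xi+3\tau\big)\le4F\tau=\delta .$$

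The claim now follows from (3.1). ∎

## Appendix D. Proof of Proposition 6.1

Write $T=2N+4$ and $a_j=1000^{-j}$. The returns are $\pm1$, $\pm1/2$, and $\pm a_j$ for $j=1,\dots,N$. Let $\pi^0$ give mass $27a_j$ to each of $\pm a_j$ and divide the remaining mass equally among the other four returns. Each of these four receives more than $1/5$.

Take $\eta_k$ proportional to $\pi^0_ke^{-|w_k|/4}$ and $d=\mathrm{KL}(\pi^0,\eta)$. For a probability vector $\pi=\pi^0+\Delta$,

$$\mathrm{KL}(\pi,\eta)=d+\mathrm{KL}(\pi,\pi^0)+\tfrac14\sum_k\Delta_k|w_k|. \tag{D.1}$$

If $\pi$ has mean $m\in[0,1/100]$, then $m\le\|\Delta\|_1$ and

$$\Upsilon(\pi)-\Upsilon(\pi^0)=\sigma(m)+\sum_k\Delta_k|w_k-m|,\qquad\sigma(m)\doteq54\sum_ja_j(m-a_j)_+ .$$

For feasible $\pi$, (D.1) and Pinsker's inequality $\mathrm{KL}(\pi,\pi^0)\ge\|\Delta\|_1^2/2$ yield

$$\sum_k\Delta_k|w_k-m|\le-2\|\Delta\|_1^2+m\|\Delta\|_1\le-m^2 .$$

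In particular, $\varphi(0)=\Upsilon(\pi^0)$.

For a lower bound, let $\Delta$ equal $\pm m/2-12m^2$ at the returns $\pm1$, equal $12m^2$ at the returns $\pm1/2$, and vanish elsewhere. The resulting probability vector has mean $m$, and $\sum_k\Delta_k|w_k|=-12m^2$. Also,

$$\mathrm{KL}(\pi,\pi^0)\le\sum_k\Delta_k^2/\pi_k^0\le5\big(m^2/2+576m^4\big)\le3m^2 ,$$

so $\pi$ is feasible by (D.1). For this choice, $\sum_k\Delta_k|w_k-m|=-13m^2$. We have shown that

$$\sigma(m)-13m^2\le\varphi(m)-\varphi(0)\le\sigma(m)-m^2,\qquad0\le m\le1/100 .$$

Now $\sigma(a_j)\le54a_j^2/999<a_j^2$, whereas $\sigma(2a_j)\ge54a_j^2>13(2a_j)^2$. By symmetry,

$$\varphi(\pm a_j)<\varphi(0)<\varphi(\pm2a_j),\qquad j=1,\dots,N.$$

With $a_0\doteq+\infty$, maximize $\Upsilon$ over the compact set $\{\pi\in\mathcal K:a_j\le\mu(\pi)\le a_{j-1}\}$. The maximum exceeds $\varphi(0)$, so neither constraint on the mean is active at a maximizer. That point is therefore a local maximizer on $\mathcal K$. Together with their mirror images, these points give $2N=T-4$ local maximizers, whose means are separated by the points $\pm a_j$. ∎
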